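# Stochastic Approximation of Discontinuous Dynamics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorodeisky (2008) bounded the probability that a stochastic approximation process strays from a solution of its mean differential equation during a finite time interval. His theorem assumes that the vector field is bounded and piecewise Lipschitz near the solution, and that each of the finitely many discontinuities on the way is crossed transversally, as witnessed by a "leading function." We prove the theorem in full, using only Grönwall's inequality and the mean value theorem. The proof works path by path. It also shows that one of the two kinds of noise term in the original bound, and two of the hypotheses on the process, can be dropped.

## 1 Introduction

This paper gives a short proof that a noisy discrete-time process follows its average dynamics through a transversal discontinuity. Given a vector field $F$, we compare a solution of

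$$\frac{dx}{dt}=F(x) \tag{1.1}$$

with a process in $\mathbb R^k$ that obeys

$$X_{n+1}-X_n=\gamma_n\big(F(X_n)+Y_n+U_{n+1}\big). \tag{1.2}$$

Here $\gamma_n$ is the step size, $Y_n$ is an error in the drift, and $U_{n+1}$ is noise.

For Lipschitz $F$, the comparison is a standard use of Grönwall's inequality; see Benaïm (1999) and Benaïm & Weibull (2003). For discontinuous $F$, convergence can be proved by passing to a differential inclusion or a hybrid system.¹ Gast & Gaujal (2012) also give a rate under a one-sided Lipschitz condition. That condition fails even for the scalar field equal to $1$ on $(-\infty,0)$ and to $2$ on $[0,\infty)$, which is covered here.

The estimate that concerns us is due to Gorodeisky (2008), who introduced leading functions for the purpose.² His proof treats the periods before, during and after a crossing separately. It uses several exit times, a family of auxiliary solutions started beyond the discontinuity, and an additional noise integral weighted by the gradient of the leading function.

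We estimate a single quantity instead: the amount of time during which the process and the solution are not on the same side of the discontinuity. One Grönwall estimate bounds their distance in terms of this quantity. One use of the mean value theorem bounds this quantity in terms of their distance when they first separate. The mean value theorem evaluates the gradient at a single point, so the weighted noise integral never arises. Our Theorem 2 contains Theorems 1 and 2 of Gorodeisky (2008), and we use no result of that paper.

Several ingredients are borrowed. The model, the idea that a crossing takes a time comparable to the current error, and the induction over crossings are Gorodeisky's. Transversal crossings are classical in the deterministic theory; see Mannshardt (1978) and Filippov (1988). Inequality (4.1) below, in which the gradient and the field are evaluated at different points, has a close analogue in Hirani et al. (2021, Lemma 3.4). Ancona & Bressan (2001) collect all errors into one forcing term, as we do, and obtain a linear stability bound for generic polygonal patchy fields in the plane. They measure the forcing by its total variation, whereas accumulated noise is typically small only in the supremum norm.

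Section 2 states the exponential bound for a simple model, and Section 3 sets up the general one. Section 4 contains the main argument, for one crossing. Section 5 deduces the general theorem. Section 6 treats martingale noise and proves the result of Section 2.

¹ See, e.g., Benaïm et al. (2005), Bortolussi (2011), Roth & Sandholm (2013), and Nguyen & Yin (2023).

² A special case, the leading coordinate, is used for the Matching Pennies game in Gorodeisky (2009).

## 2 A Simple Case

Throughout, $\|\cdot\|$ is the Euclidean norm; another norm would change only the constants. Let $F:\mathbb R^k\to\mathbb R^k$ be Borel, and let $x:[0,T]\to\mathbb R^k$ solve (1.1). In the simple model, the discontinuities lie on hyperplanes.

**Assumption S.** There are an open set $V\supset x([0,T])$ and affine functions $\varphi^i(z)=\lambda^i\cdot z-c^i$, $i=1,\dots,m$, with the following properties.

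- **S1.** $F$ is bounded on $V$.
- **S2.** Each $\varphi^i\circ x$ has exactly one zero $t^i$, and $t^1<\dots<t^m$.
- **S3.** For $i=0,\dots,m$, the field $F$ is Lipschitz on $R^i=V\cap\{\varphi^i>0\}\cap\{\varphi^{i+1}<0\}$. Conditions on $\varphi^0$ and $\varphi^{m+1}$ are omitted.
- **S4.** For each $i$, we have $\lambda^i\cdot F\ge1$ on a neighborhood of $x(t^i)$.

Let $X$ satisfy (1.2) with $Y_n=0$, deterministic steps $\gamma_n>0$, and bounded noise such that $E(U_{n+1}\mid X_0,\dots,X_n)=0$. Put $\tau_n=\sum_{j<n}\gamma_j$, and let $\hat X$ be the piecewise affine path with $\hat X(\tau_n)=X_n$. Let $N$ be the index with $\tau_N\le T<\tau_{N+1}$, and set

$$\gamma=\max_{0\le n\le N}\gamma_n,\qquad u=\max_{1\le n\le N}\operatorname{ess\,sup}\|U_n\|. \tag{2.1}$$

An empty maximum is $0$, and when $u=0$ the exponential bounds below are read as $0$.

**Theorem 2.1** (Gorodeisky (2008), Theorem 2.1). *Under Assumption S, there are $\varepsilon_0,c>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, and $X$ is a process as above with $X_0=x(0)$ and $\|X_{n+1}-X_n\|\le c\varepsilon$ almost surely for all $n\le N$, then*

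$$\Pr\Big[\sup_{0\le t\le T}\|\hat X(t)-x(t)\|\ge\varepsilon\Big]\le 2k\exp\Big(-\frac{c\,\varepsilon^2}{u^2\gamma}\Big).$$

We derive this from the general result in Section 6.2.

## 3 The General Model

We recall Gorodeisky's model, and then isolate the one property of the sample paths that the proof needs. Fix a time interval $[a,b]$ with $0\le a<b$, and let $T=b-a$.

### 3.1 The Deterministic Process

Let $\Sigma\subset\mathbb R^k$ and $F:\Sigma\to\mathbb R^k$. A *solution* of (1.1) is an absolutely continuous $x:[a,b]\to\Sigma$ with $x(t)-x(s)=\int_s^tF(x(h))\,dh$ for all $s\le t$.

**Assumption G.** There is a partition $a=T^0<\dots<T^m=b$ such that each $I^i=[T^{i-1},T^i]$ has a set $V^i\subset\Sigma$, a *leading function* $\varphi^i:V^i\to\mathbb R$, and a time $t^i\in I^i$ with the following properties.

- **G1.** $F$ is bounded on $V^i$.
- **G2.** $V^i$ contains the $\rho$-neighborhood of $x(I^i)$ for some $\rho>0$.³ The function $\varphi^i$ is differentiable with Lipschitz gradient. For $t\in I^i$, the number $\varphi^i(x(t))$ is negative, zero or positive according as $t<t^i$, $t=t^i$ or $t>t^i$.
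- **G3.** $F$ is Lipschitz on each of the sets $V^i_-=\{\varphi^i<0\}$ and $V^i_+=\{\varphi^i>0\}$.
- **G4.** $\nabla\varphi^i\cdot F\ge1$ on a neighborhood of the *discontinuity point* $x(t^i)$.

Any positive lower bound in G4 can be turned into $1$ by rescaling $\varphi^i$.

**Definition 3.1.** Let $\delta\ge0$. A measurable $w:[a,b]\to\Sigma$ is a *$\delta$-path* if $F\circ w$ is integrable, $\|w(a)-x(a)\|\le\delta$, and

$$\Big\|w(t)-w(s)-\int_s^tF(w(h))\,dh\Big\|\le\delta\qquad\text{for all } a\le s\le t\le b. \tag{3.1}$$

A $\delta$-path need not be continuous. The solution $x$ is itself a $\delta$-path for every $\delta\ge0$.

³ In Gorodeisky (2008), the radius $\rho$ is fixed directly after the list of conditions.

### 3.2 The Stochastic Approximation Processes

Let $X=\{X_n\}$ be a process in $\Sigma$ that satisfies (1.2), where the $\gamma_n$ are nonnegative numbers and $\tau_n=\sum_{j<n}\gamma_j$ eventually exceeds $b$. For $\tau_n\le t<\tau_{n+1}$, put $n(t)=n$ and

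$$\bar X(t)=X_n,\quad Y(t)=Y_n,\quad U(t)=U_{n+1},\quad \hat X(t)=X_n+\frac{t-\tau_n}{\gamma_n}(X_{n+1}-X_n).$$

The accumulated noise is measured by

$$\Psi=\Psi(a,T)=\sup_{a\le t\le b}\Big\|\int_a^tU(h)\,dh\Big\|.$$

**Definition 3.2.** The process $X$ is a *$\delta$-approximation* of $x$ on $[a,b]$ if, almost surely, $\|\hat X(a)-x(a)\|\le\delta$ and

$$\|Y_n\|\le\delta,\qquad\|X_{n+1}-X_n\|\le\delta\qquad\text{for } n(a)\le n\le n(b).$$

**Lemma 3.3.** *Let $X$ be a $\delta$-approximation. Almost surely on the event $\{\Psi\le\delta\}$, the step function $\bar X$ is a $(T+4)\delta$-path and $\|\hat X-\bar X\|\le\delta$ on $[a,b]$.*

*Proof.* The bound on the increments gives $\|\hat X-\bar X\|\le\delta$, and hence $\|\bar X(a)-x(a)\|\le2\delta$. By (1.2),

$$\hat X(t)-\hat X(s)-\int_s^tF(\bar X(h))\,dh=\int_s^tY(h)\,dh+\int_s^tU(h)\,dh.$$

The right side has norm at most $T\delta+2\Psi$. Replacing $\hat X$ by $\bar X$ on the left adds at most $2\delta$. ∎

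## 4 One Discontinuity Point

In this section $m=1$. We drop the superscripts and write $t_d$ for $t^1$. Probability plays no role here.

### 4.1 The Approximation Result

**Theorem 1.** *Let $F$ and $x$ satisfy Assumption G with $m=1$. There are $\delta_0>0$ and $C\ge1$ such that every $\delta$-path $w$ with $\delta\le\delta_0$ satisfies*

$$\sup_{a\le t\le b}\|w(t)-x(t)\|\le C\delta.$$

### 4.2 Proof of Theorem 1

We first bound the error by the time during which the two paths are separated (Section 4.2.2), and then bound that time (Section 4.2.3). Both estimates hold as long as the error is below a fixed threshold. Together they show that the threshold is never reached (Section 4.2.4).

#### 4.2.1 Notations

Shrinking $V$, we may assume that it is open, so that $V_-$ and $V_+$ are open too. For $q,z$ near $x(t_d)$, condition G4 gives

$$\nabla\varphi(q)\cdot F(z)\ge1-\|\nabla\varphi(q)-\nabla\varphi(z)\|\,\|F(z)\|.$$

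Since $F$ is bounded and $\nabla\varphi$ is continuous, there is an open ball $O\subset V$ centered at $x(t_d)$, on which $\nabla\varphi$ is bounded, such that

$$\nabla\varphi(q)\cdot F(z)\ge\tfrac12\qquad\text{for all } q,z\in O. \tag{4.1}$$

Let $\Lambda\ge1$ bound $\|F\|$ on $V$, $\|\nabla\varphi\|$ on $O$, and the Lipschitz constants of $F$ on $V_-$ and $V_+$.

Choose an interval $J\ni t_d$, relatively open in $[a,b]$, whose closure $x$ maps into $O$. Then $x$ maps $J$, the times before $J$, and the times after $J$ into compact subsets of the open sets $O$, $V_-$ and $V_+$, respectively. Hence there is $r>0$ such that

$$\|z-x(t)\|\le r\ \Longrightarrow\ \begin{cases}z\in O,& t\in J,\\ z\in V\text{ and }\varphi(z)\,\varphi(x(t))>0,& t\notin J.\end{cases} \tag{4.2}$$

Put

$$K=2\Lambda e^{\Lambda T},\qquad C=K(1+3\Lambda K),\qquad\delta_0=\frac r{2C}.$$

Let $w$ be a $\delta$-path with $\delta\le\delta_0$. By Definition 3.1,

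$$\|w(t)-x(t)\|\le D(t):=2\delta+\int_a^t\|F(w(h))-F(x(h))\|\,dh.$$

The function $D$ is continuous and nondecreasing, and $D(a)<r$. Let $\theta$ be the largest $t\in[a,b]$ with $D(t)\le r$, and define the set of *separation times*

$$B=\{t\in[a,\theta]:\varphi(w(t))\,\varphi(x(t))\le0\}.$$

By (4.2), $B\subset J$. We write $|\cdot|$ for the Lebesgue measure of a set.

#### 4.2.2 The First Step

At a time $t\in[a,\theta]\setminus B$, the points $w(t)$ and $x(t)$ are both in $V_-$ or both in $V_+$. The integrand in $D$ is then at most $\Lambda D(t)$. On $B$ it is at most $2\Lambda$. Therefore, for $t\le\theta$,

$$D(t)\le2\delta+2\Lambda\,|B\cap[a,t]|+\Lambda\int_a^tD(h)\,dh.$$

The sum of the first two terms is nondecreasing in $t$, so Grönwall's inequality bounds $D(t)$ by $e^{\Lambda T}$ times that sum. Thus

$$D(t)\le K\big(\delta+|B\cap[a,t]|\big)\qquad\text{for } t\in[a,\theta]. \tag{4.3}$$

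#### 4.2.3 The Second Step

We claim that

$$|B|\le3\Lambda K\delta. \tag{4.4}$$

We may assume that $B$ has more than one point. Take $s<t$ in $B$. Then $[s,t]\subset J\cap[a,\theta]$, so by (4.2) both $w$ and $x$ remain in the ball $O$ throughout $[s,t]$.

Since $t\in B$, one of the two paths $w,x$, call it $v$, has $\varphi(v(t))\le0$. Since $s\in B$, zero lies between $\varphi(w(s))$ and $\varphi(x(s))$, and so

$$|\varphi(v(s))|\le|\varphi(w(s))-\varphi(x(s))|\le\Lambda D(s).$$

Apply the mean value theorem to $\varphi$ on the segment from $v(s)$ to $v(t)$. It gives a point $q\in O$ for which

$$
\begin{aligned}
\Lambda D(s)\ \ge\ \varphi(v(t))-\varphi(v(s))&=\nabla\varphi(q)\cdot\big(v(t)-v(s)\big)\\
&\ge\int_s^t\nabla\varphi(q)\cdot F(v(h))\,dh-\Lambda\delta\ \ge\ \frac{t-s}2-\Lambda\delta.
\end{aligned}
$$

The second line uses (3.1) for $v$, and then (4.1). As $2\delta\le D(s)$, we obtain

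$$t-s\le3\Lambda D(s).$$

Let $s\to\inf B$ and $t\to\sup B$ within $B$. By the continuity of $D$, this gives $|B|\le3\Lambda D(\inf B)$. No separation time precedes $\inf B$, so (4.3) gives $D(\inf B)\le K\delta$. This proves (4.4).

#### 4.2.4 The Last Step

By (4.3) and (4.4), $D(\theta)\le C\delta<r$. Since $D$ is continuous, the definition of $\theta$ forces $\theta=b$. Hence $\|w(t)-x(t)\|\le D(b)\le C\delta$ for all $t\in[a,b]$. ∎

### 4.3 The Role of the Leading Function

Condition G4 entered only through (4.1). Differentiating $\varphi$ along $\hat X$, as the original proof does, integrates the noise against a varying gradient, and that integral needs its own estimate. In Section 4.2.3, the one vector $\nabla\varphi(q)$ serves for the whole interval $[s,t]$. The point $q$ depends on the path, but this is harmless, because (3.1) controls the error in every direction at once. The path $w$ may cross the surface $\{\varphi=0\}$ any number of times.

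**Remark 4.1.** Only the continuity of $\nabla\varphi$ was used, so $C^1$ leading functions suffice. If $\Sigma$ is convex, for instance a simplex of mixed strategies, all neighborhoods may be taken relative to $\Sigma$. The proof is unchanged, since a relative ball $O$ is still convex. If $F$ is Lipschitz near the whole path, we may take $\varphi\equiv1$ and $J=B=\emptyset$, and the proof reduces to the classical one.

## 5 Many Discontinuity Points

The restriction of a $\delta$-path to a subinterval still satisfies (3.1), so Theorem 1 can be iterated.

**Proposition 5.1.** *The conclusion of Theorem 1 holds under Assumption G for every $m$.*

*Proof.* Let $\delta_i$ and $C_i\ge1$ be the constants of Theorem 1 for the interval $I^i$. Put $C=C_1\cdots C_m$ and $\delta_0=\min_i\delta_i/C$. Let $w$ be a $\delta$-path with $\delta\le\delta_0$.

Suppose that $\|w(T^{i-1})-x(T^{i-1})\|\le C_1\cdots C_{i-1}\delta$, as is the case for $i=1$. Then $w$ is a $(C_1\cdots C_{i-1}\delta)$-path on $I^i$, and $C_1\cdots C_{i-1}\delta\le\delta_i$. Theorem 1 gives $\|w-x\|\le C_1\cdots C_i\delta$ on $I^i$, and in particular at $T^i$. The claim follows by induction. ∎

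We can now prove the main theorem.

**Theorem 2.** *Let $F$ and $x:[a,b]\to\Sigma$ satisfy Assumption G. There are $\varepsilon_0,c>0$ such that, for every $0<\varepsilon\le\varepsilon_0$ and every $c\varepsilon$-approximation $X$ of $x$ on $[a,b]$,*

$$\Pr\Big[\sup_{a\le t\le b}\|\hat X(t)-x(t)\|\ge\varepsilon\Big]\le\Pr\big[\Psi(a,T)\ge c\varepsilon\big]. \tag{5.1}$$

*Proof.* Take $C$ and $\delta_0$ from Proposition 5.1, and put

$$\varepsilon_0=\delta_0,\qquad c=\frac1{2C(T+4)}.$$

By Lemma 3.3, almost surely on $\{\Psi<c\varepsilon\}$, the function $\bar X$ is an $\varepsilon/(2C)$-path and $\|\hat X-\bar X\|\le c\varepsilon$. Since $\varepsilon/(2C)\le\delta_0$, Proposition 5.1 then gives

$$\sup_{a\le t\le b}\|\hat X(t)-x(t)\|\le c\varepsilon+\varepsilon/2<\varepsilon.\qquad∎$$

**Remark 5.2.** Theorem 2 of Gorodeisky (2008) has the hypotheses above and two more: $X$ is Markov, and $\operatorname{ess\,sup}\|(X_{n+1}-X_n)U_{n+1}\|\le c$ on the time interval. Its conclusion is (5.1) with the nonnegative sum

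$$\sum_{i=1}^m\Pr\Big[\int_{t^i}^{t^i+\varepsilon}\nabla\varphi^i(\bar X(h))\cdot U(h)\,dh\le-c\varepsilon\Big]$$

added on the right, where $\nabla\varphi^i$ is extended by zero outside $V^i$. That theorem therefore follows from ours, and so does his Theorem 1, which is the case $m=1$, $a=0$.

**Remark 5.3.** In general, (5.1) can be improved only in the value of $c$. If $F$ is a nonzero constant, $Y_n=0$ and $\hat X(a)=x(a)$, then Assumption G holds and $\sup_t\|\hat X(t)-x(t)\|=\Psi$.

## 6 Applications

By Theorem 2, any tail bound for $\Psi$ yields a deviation bound for the process. We carry this out for martingale noise on $[a,b]=[0,T]$.

### 6.1 Robbins–Monro Algorithms

Let $F$ be Borel. Call $X$ a *Robbins–Monro algorithm* if there is a filtration $\{\mathcal F_n\}$ such that $X_n$, $Y_n$ and $U_n$ are $\mathcal F_n$-measurable and $E(U_{n+1}\mid\mathcal F_n)=0$. Let $N=n(T)$, and define $\gamma$ and $u$ by (2.1).

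We use the maximal Hoeffding–Azuma inequality (Hoeffding (1963), Azuma (1967)). It states that a real martingale with $M_0=0$ and $|M_{n+1}-M_n|\le\beta_n$, for constants $\beta_n$, satisfies

$$\Pr\Big[\max_{n\le N}|M_n|\ge\alpha\Big]\le2\exp\Big(-\frac{\alpha^2}{2\sum_{n<N}\beta_n^2}\Big)\qquad\text{for all }\alpha>0. \tag{6.1}$$

**Corollary 6.1.** *Under Assumption G, there are $\varepsilon_0,c'>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, and $X$ is a Robbins–Monro algorithm with $u<\infty$ that is a $c'\varepsilon$-approximation of $x$ on $[0,T]$, then*

$$\Pr\Big[\sup_{0\le t\le T}\|\hat X(t)-x(t)\|\ge\varepsilon\Big]\le2k\exp\Big(-\frac{c'\varepsilon^2}{u^2\gamma}\Big).$$

*Proof.* Take $\varepsilon_0$ and $c$ from Theorem 2, and let $c'=\min\{c/4,\ c^2/(8kT)\}$. Put $M_n=\sum_{j<n}\gamma_jU_{j+1}$. The noise in the last, incomplete step satisfies

$$\gamma_NU_{N+1}=(X_{N+1}-X_N)-E(X_{N+1}-X_N\mid\mathcal F_N),$$

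so its norm is at most $2c'\varepsilon\le c\varepsilon/2$. Hence $\Psi\le\max_{n\le N}\|M_n\|+c\varepsilon/2$ almost surely.

If $\Psi\ge c\varepsilon$, then one of the $k$ coordinates of $M_n$ reaches $c\varepsilon/(2\sqrt k)$ in absolute value for some $n\le N$. Apply (6.1) to each coordinate with $\beta_n=u\gamma_n$. Since $\sum_{n<N}\beta_n^2\le u^2\gamma T$, we get

$$\Pr[\Psi\ge c\varepsilon]\le2k\exp\Big(-\frac{c^2\varepsilon^2}{8kTu^2\gamma}\Big),$$

and Theorem 2 finishes the proof. ∎

### 6.2 Proof of Theorem 2.1

By Corollary 6.1, it is enough to check that Assumption S implies Assumption G. By S4, $\varphi^i\circ x$ is strictly increasing near $t^i$, and by S2 it has no other zero. It therefore has the sign of $t-t^i$ on all of $[0,T]$.

Put $T^0=0$ and $T^m=T$, and choose $T^i\in(t^i,t^{i+1})$ for $0<i<m$. Define

$$V^i=V\cap\{\varphi^{i-1}>0\}\cap\{\varphi^{i+1}<0\},$$

again omitting conditions on $\varphi^0$ and $\varphi^{m+1}$. This open set contains the compact set $x(I^i)$, which gives G2. We have $V^i_-\subset R^{i-1}$ and $V^i_+\subset R^i$, so G3 follows from S3. Finally, G1 and G4 follow from S1 and S4. ∎
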